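# Linear Decision Tree Policies at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyard, Oliveira, Schiffer, Uchoa and Vidal showed that an integer linear program with a fixed feasible set can be solved for all cost vectors by a linear decision tree of depth about $2n^4\log_2(nM)$, where $M$ bounds the entries of the edge vectors of the convex hull. We determine the optimal depth up to an additive term. If the hull has $\Phi$ flags and $\ell_\infty$-diameter $W$, this depth is $\log_2\Phi\pm O(n\log n+n\sqrt{\log W})$. The earlier bound thereby becomes $n(n-1)\log_2M+O(n^2+n^{3/2}\sqrt{\log M})$, and the coefficient $n(n-1)$ is best possible in every fixed dimension. The same construction gives trees with a near-minimal number of leaves, and trees that are traversed in $O(n^2+n\log W)$ arithmetic operations. In contrast, trees that only compare adjacent vertices may need depth $2^{\Omega(\sqrt n)}$, even for binary feasible sets. This answers a question of the same authors in the negative.

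## 1. Introduction

Consider the integer linear program (ILP)
$$\max_{x\in\mathcal X}\ c^{\mathrm T}x, \tag{P}$$
where $n\ge2$ and $\mathcal X\subseteq\mathbb Z^n$ is a finite set with at least two points. The set $\mathcal X$ is known in advance and may be preprocessed at any cost. The vector $c\in\mathbb R^n$ is revealed at query time.

### Policies and their complexity

A *linear decision tree* (LDT) branches at each internal node on the sign of an affine function of $c$ with real coefficients. Each leaf holds a point of $\mathcal X$. The tree is *exact* if the leaf reached solves (P) for every $c\in\mathbb R^n$. We write $D^\star(\mathcal X)$ for the least depth of an exact tree.

Let $P=\operatorname{conv}(\mathcal X)$. For an edge $[x,\tilde x]$ of $P$, the form $c\mapsto(x-\tilde x)^{\mathrm T}c$ is called a *divider* [1]. We use the following parameters, with logarithms in base two:

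- $M$ is the largest value of $\|x-\tilde x\|_\infty$ over the edges of $P$.
- $W$ is the largest value of $\|x-\tilde x\|_\infty$ over all pairs in $\mathcal X$, and $L=\lceil\log(2nW)\rceil$.
- $\Phi$ is the number of *flags* of $P$, that is, of maximal chains of nonempty faces.

### Known depth bounds

Building on [2, 3], Guyard et al. [1] obtained depth $2n^4\log n+2n^4\log M+O(n^3)$ by finding the signs of all dividers. Later point location methods do this faster. The theorem of Kane, Lovett and Moran [4] gives depth $O(n^2\log(nM)\log(2M))$. That of Hopkins, Kane, Lovett and Mahajan [5] gives randomized trees of expected depth $O(n^2\log^2n\,\log(2M))$. None of these bounds identifies the leading term, and none is matched by a lower bound for the feasible set at hand.

### Contributions

- We prove that, for every feasible set,
$$\log\Phi-O(n\log(nL))\ \le\ D^\star(\mathcal X)\ \le\ \log\Phi+O\big(n\log n+n\sqrt{\log W}\big).$$
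The coefficient of $\log\Phi$ is one on both sides.
- We deduce that $D^\star(\mathcal X)\le n(n-1)\log M+O(n^2+n^{3/2}\sqrt{\log M})$, and show that the coefficient $n(n-1)$ cannot be lowered.
- We determine the least number of leaves of a polynomial-depth policy up to a factor $(nL)^{O(n)}$. We also reduce the query cost from the $O(n^5\log(nM))$ operations implied by [1] to $O(n^2+n\log W)$.
- We show that dividers alone do not suffice for polynomial depth, which was left open in [1].

Section 2 states the bounds and proves their sharpness. Section 3 constructs the trees, and Section 4 treats divider-based policies. Section 5 discusses related works and the origin of our tools, and Section 6 concludes.

## 2. Existence of Near-Optimal Policies

We first show that the flag count limits every policy, and then state that this limit is nearly attained.

In bounding $\Phi$ and the complexity of trees, we may assume that $P$ has dimension $n$. Indeed, if it has dimension $k<n$, then some $k$ coordinates parametrize its affine hull. Up to a term independent of $x$, the objective is a linear function of these coordinates, with coefficients linear in $c$. Trees for $\mathcal X$ and for its projection can thus be converted into each other. The projection preserves $\Phi$ and does not increase $W$ or $M$. The case $k=1$ needs a single test.

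### 2.1. Flags of the normal fan

The *normal cone* of a face of $P$ is the set of costs maximized on the whole face. Flags of $P$ correspond to chains $N_1\subset\dots\subset N_n$ of normal cones with $\dim N_k=k$.

**Property 2.1.** *We have $\log\Phi\le 2nL$ and $\log\Phi\le n+n(n-1)\log(2M+1)$. Moreover, $W\le M(2M+1)^n$.*

*Proof.* Triangulate $P$ into lattice simplices. There are at most $n!\,W^n$ of them. Every flag of $P$ is induced by a flag of one simplex, so $\Phi\le(n+1)!\,n!\,W^n\le(2nW)^{2n}$.

Let $E\le(2M+1)^n$ be the number of edge directions. In a flag $F_0\subset\dots\subset F_n$, the direction space of $F_k$ arises from that of $F_{k-1}$ by adding an edge direction. Given these spaces, $F_k$ is one of at most two parallel facets of $F_{k+1}$. Hence $\Phi\le2^nE^{n-1}$.

Finally, a generic segment joining the normal cones of two vertices crosses each of the $E$ divider hyperplanes at most once. The two vertices are thus joined by at most $E$ edges, and $W\le ME$. ∎

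The next bound adapts the face-counting argument of Yao and Rivest [7] to flags.

**Proposition 2.2.** *An exact binary or ternary LDT with $S$ leaves and depth $D$ satisfies*
$$\Phi\le\min\{S,2^D\}\,D^{n-1}.$$
*In particular, $D^\star(\mathcal X)\ge\log\Phi-n\log(2nL)$.*

*Proof.* Follow the tree on large multiples of generic costs, so that intercepts and equality branches play no role. This covers $\mathbb R^n$ by at most $\min\{S,2^D\}$ closed full-dimensional cones. Each is defined by at most $D$ inequalities and lies in the normal cone of a vertex.

Fix a chain $N_1\subset\dots\subset N_n$ and choose $p_k$ in the relative interior of $N_k$. For $t>0$, the point $c_k(t)=p_1+tp_2+\dots+t^{k-1}p_k$ is also in the relative interior of $N_k$. For all small $t$, the point $c_n(t)$ lies in one fixed cone $Q$ of the cover, and necessarily $Q\subseteq N_n$.

An inequality $a^{\mathrm T}c\ge0$ that holds at $c_n(t)$ for all small $t$ makes the sequence $(a^{\mathrm T}p_k)_k$ lexicographically nonnegative. It therefore holds at every $c_k(t)$ for small $t$. Thus $Q\cap N_k$ is a face of $Q$ of dimension exactly $k$. These faces form a flag of $Q$, which determines the chain. Since $Q$ has at most $D^{n-1}$ flags, the first claim follows. For the second, either $D\ge\log\Phi$, or $D\le2nL$ by Property 2.1. ∎

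### 2.2. Policies meeting the counting bound

Our main result has a precision parameter $R$, which trades the size of the tree against the work done per query. All implied constants are absolute.

**Theorem 2.3.** *For every $R\ge nL$, there is an exact binary LDT for $\mathcal X$ that*

1. *has at most $\Phi\,R^{O(n)}$ leaves;*
2. *has depth $D\le\log\Phi+O(n\log R+nL/\log R)$;*
3. *can be traversed in $O(D+n^2+n^2L/\log R)$ arithmetic operations.*

The proof occupies Section 3. Three choices of $R$ give the announced bounds.

**Corollary 2.4.** *The following hold for every feasible set.*

(a) *$D^\star(\mathcal X)\le\log\Phi+O(n\log n+n\sqrt{\log W})$. Consequently,*
$$D^\star(\mathcal X)\le n(n-1)\log M+O\big(n^2+n^{3/2}\sqrt{\log M}\big).$$

(b) *Some exact tree of depth $O(nL)$ has at most $\Phi\,(nL)^{O(n)}$ leaves. Every exact tree of depth $(nL)^{O(1)}$ has at least $\Phi\,(nL)^{-O(n)}$ leaves.*

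(c) *Some exact tree is traversed in $O(n^2+n\log W)$ arithmetic operations.*

*Proof.* Take $R=\max\{nL,2^{\sqrt L}\}$, $R=nL$ and $R=4^L$, respectively. Then apply Property 2.1 and Proposition 2.2. ∎

For binary feasible sets, the depth in (a) is $O(n\log n)$. For larger coordinates, we obtain the following conclusion.

> Whenever $\log\Phi$ dominates $n\log n+n\sqrt{\log W}$, the optimal depth of a policy is $(1+o(1))\log\Phi$.

### 2.3. Sharpness of the leading term

We now show that the dependence on $M$ in Corollary 2.4(a) is the right one.

**Proposition 2.5.** *Fix $n\ge2$. For every large $M$, there is a feasible set whose edge vectors have entries at most $M$ in absolute value and for which*
$$D^\star(\mathcal X)\ge n(n-1)\log M-O_n(\log\log M).$$

*Proof.* Let $\mathcal X$ be the vertex set of the zonotope generated by the primitive vectors of $[-M,M]^n$, one from each opposite pair. Its edges are translates of the generators, and every hyperplane spanned by generators is parallel to a facet. We count such hyperplanes.

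Put $k=n-1$ and $Q=(M/(n6^n))^k$, and let $q\in[Q/2,Q]$ be prime. For $w\in\{0,\dots,q-1\}^k$, consider the lattice $\{a\in\mathbb Z^k: q\mid a^{\mathrm T}w\}$. At most $q/2$ nonzero integer vectors satisfy $\|a\|_\infty\le q^{1/k}/6$, and each lies in the lattice for a fraction $1/q$ of all $w$. So at least half of the $w$ give a lattice containing none of them. These $w$ are nonzero.

Such a lattice has determinant $q$. By Minkowski's second theorem, it contains $k$ independent vectors $a$ with $\|a\|_\infty\le6^{k-1}q^{1/k}$. The corresponding integer vectors $(a,-a^{\mathrm T}w/q)$ lie in $[-M,M]^n$ and span $(w,q)^\perp$.

Distinct pairs $(w,q)$ give distinct hyperplanes. Summing over $q$ yields $\Phi=\Omega_n(Q^n/\log Q)$. Since $L=O_n(\log M)$, Proposition 2.2 completes the proof. ∎

The worst case in terms of $W$ follows from two results of Bárány and Larman [8] for fixed $n$. A full-dimensional lattice polytope of volume $v$ has $O_n(v^{(n-1)/(n+1)})$ flags, and the integer hull of a centered ball of radius $r$ has $\Omega_n(r^{n(n-1)/(n+1)})$ vertices. The largest value of $D^\star$ over sets of diameter at most $W$ is therefore $\frac{n(n-1)}{n+1}\log W\pm O_n(\sqrt{\log W})$.

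## 3. Construction of the Policies

We group the costs into $\Phi R^{O(n)}$ classes. The tree observes the cost through a linear map in which each remaining class looks like a single direction. Either a measurement separates these directions, or nearly all classes agree on one of them. In the second case, the tree adopts that direction as a prediction and changes the map by rank one. A constant number of tests per change keeps every earlier mistake visible, so that mistakes can be undone later.

Replacing $R$ by a constant multiple, we assume $R\ge1000\,nL$. Set
$$\tau=R^{-12},\qquad\delta=R^{-13},\qquad\xi=R^{-44},\qquad\varepsilon=R^{-50}.$$
We write $|\cdot|$ for the Euclidean norm, and call $y/|y|$ the *direction* of $y\neq0$. For $Y\subseteq\mathcal X$, define
$$\|f\|_Y=\max_{x,x'\in Y}f^{\mathrm T}(x-x'),\qquad g_c(x)=\max_{x'\in\mathcal X}c^{\mathrm T}(x'-x).$$
Thus $g_c(x)$ is the optimality gap of $x$.

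### 3.1. Classes of cost vectors

By Cramer's rule, each facet of $P$ has an integer normal with entries at most $(n-1)!\,W^{n-1}$ in absolute value. For each nonempty proper face $F$, let $p_F$ be the sum of a maximal independent family of such normals in the normal cone of $F$. This vector lies in the relative interior of the cone, and $g_{p_F}$ takes integer values in $[0,\Delta]$ on $\mathcal X$, where $\Delta=2^{nL}$.

The $n$ vectors $p_F$ of a flag span a simplicial cone. These $\Phi$ cones form a barycentric subdivision of the normal fan. We call a cost *generic* if it lies on no hyperplane spanned by a facet of one of these cones, and gives distinct values to the points of $\mathcal X$. Other costs are handled in Section 3.5.

**Proposition 3.1.** *The generic costs can be partitioned into $N\le\Phi R^{O(n)}$ classes with the following property. For $c,c'$ in the same class and any $u>0$, there is $\kappa>0$ such that*
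$$|g_c(x)-\kappa g_{c'}(x)|\le\varepsilon u\quad\text{for all }x\in\mathcal X\text{ with }g_c(x)\le u.$$

*Proof.* Write $c=\sum_i\alpha_ip_i$ in its cone, ordered so that $\alpha_1\ge\dots\ge\alpha_n>0$. All $p_i$ are maximized at the vertex of the flag. Hence $g_c=\sum_i\alpha_is_i$, where $s_i=g_{p_i}$.

Let $\Gamma=\ln(2n\Delta/\varepsilon)$. The class of $c$ records the flag and the ordering. For each $i<n$, it also records whether $\ln(\alpha_i/\alpha_{i+1})\ge\Gamma$ and, if not, the integer part of $(4n/\varepsilon)\ln(\alpha_i/\alpha_{i+1})$. Since $\Gamma=O(R)$, there are at most $\Phi R^{O(n)}$ classes.

Let $c'=\sum_i\alpha_i'p_i$ be in the class of $c$, and let $g_c(x)\le u$. By integrality, $s_i(x)=0$ whenever $\alpha_i>u$. If this covers all $i$, both gaps vanish. Otherwise, let $a$ be the first index with $\alpha_a\le u$, and set $\kappa=\alpha_a/\alpha'_a$. Let $b\ge a$ be the first index with $\ln(\alpha_b/\alpha_{b+1})\ge\Gamma$, or $b=n$ if there is none.

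For $a\le i\le b$, we have $|\ln(\kappa\alpha'_i/\alpha_i)|\le\varepsilon/4$. These terms contribute at most $\varepsilon g_c(x)/2$ to the error. For $i>b$, both $\alpha_i$ and $\kappa\alpha_i'$ are at most $e^{-\Gamma}u$. These terms contribute at most $n\Delta e^{-\Gamma}u=\varepsilon u/2$. ∎

### 3.2. Frames

A *frame* is a triple $(Y,A,\ell)$ made of a nonempty candidate set $Y\subseteq\mathcal X$, an $n\times n$ matrix $A$ and a vector $\ell\in\mathbb R^n$. Its *view* is the linear map
$$Vc=(\ell^{\mathrm T}c,\ Ac)\in\mathbb R^{n+1}.$$
The frame is *round* if $|Af|\le R^2\|f\|_Y$ for all $f$. It is *settled* if it is round and $\ell=0$, and *terminal* if $V=0$.

A *prediction* for a nonterminal frame is a unit vector $z$ in the range of $V$. Given a prediction, exactly one of the following moves produces the successor frame.

- **Cut**, if the frame is settled. Choose $\hat z$ with $V\hat z=z$. Keep in $Y$ only the points whose $\hat z$-value is within $R^{-3}$ of the maximum over $Y$, and set $\ell^{\mathrm T}=z^{\mathrm T}V$.
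- **Shrink**, if the frame is not round. Choose $f$ with $|Af|=1$ and $\|f\|_Y<R^{-2}$, taking $\|f\|_Y=0$ if possible. Replace $A$ by $(I-\gamma(Af)(Af)^{\mathrm T})A$. Here $\gamma=1$ if $\|f\|_Y=0$ (a *full* shrink), and $\gamma=1-1/R$ otherwise (a *partial* shrink).
- **Release**, if the frame is round and $\ell\ne0$. Set $\ell=0$.

In each case the new view is $BV$ for a matrix $B$ of norm at most 2. Moreover, there is a unit vector $v$ such that
$$y-By\ \text{ is a multiple of $v$ of length at most }|y|,\quad\text{for all }y\in\mathbb R^{n+1}. \tag{1}$$
For a shrink, $v=(0,Af)$. For the other moves, $v$ is the first coordinate vector.

The initial frame is obtained from $(\mathcal X,\sqrt n\,W I,0)$ by shrinking until it is round. It is therefore settled.

**Proposition 3.2.** *Every sequence of successors has at most $T=3n+3nL/\log R$ moves, and each of its frames satisfies*
$$\|f\|_Y\le2|Af|\quad\text{for all }f. \tag{2}$$

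*Proof.* We include the initial shrinks in the count. Before them, (2) holds with constant 1. Suppose it holds with constant $\beta$ before a shrink along $f$, and let $A'$ be the new matrix. Write any $h$ as $h_0+\mu f$ with $Ah_0\perp Af$. Then $A'h=Ah_0+(1-\gamma)\mu Af$, so
$$\|h\|_Y\le\beta|Ah_0|+|\mu|\,\|f\|_Y\le(\beta+1/R)\,|A'h|.$$
The other moves preserve the constant. Hence (2) holds as long as at most $R$ shrinks have occurred, and we first restrict to this range.

Equip the row space of $A$ with the Euclidean norm $|u|_A=\min\{|p|:A^{\mathrm T}p=u\}$. By (2), all differences of points of $Y$ lie in this space and have norm at most 2. Let $U$ be their span. Let $\nu$ be the covolume of $\mathbb Z^n\cap U$ in this norm, with $\nu=1$ if $U=\{0\}$, and put $\psi=2^{-\dim U}\nu$. Hadamard's inequality gives $\psi\le1$. At the start, $\psi=(2\sqrt n\,W)^{-n}\ge2^{-nL}$. The moves act on $\psi$ as follows.

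- A cut replaces $U$ by a subspace $U'$. The quotient of the two lattices contains $\dim U-\dim U'$ independent vectors of norm at most 2. So $\nu\le2^{\dim U-\dim U'}\nu'$, and $\psi$ does not decrease.
- A full shrink has $f\perp U$, and leaves the norm on $U$ unchanged. It lowers the rank of $A$.
- A partial shrink occurs only when $U$ is the whole row space. It stretches one direction by $R$, and so multiplies $\psi$ by $R$.

There are thus at most $n$ full shrinks and $nL/\log R$ partial ones. This total is less than $R-1$, so the restricted range is never left.

After a cut, $\|\hat z\|_Y\le R^{-3}$ and $|A\hat z|=1$, so the next move is a shrink. Every release is preceded by its own cut. The bound $T$ follows. ∎

### 3.3. Predictions and their verification

A *stack* of height $t$ consists of frames $0,\dots,t$ and predictions $z_0,\dots,z_{t-1}$. Frame 0 is the initial frame, and frame $j+1$ is the successor of frame $j$ under $z_j$. Let $v_j$ be the vector of (1) for that move. For a cost $c$, put
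$$y_j=V_jc,\qquad\lambda_j=z_j^{\mathrm T}y_j,\qquad\rho_j=y_j-\lambda_jz_j.$$
The residual $\rho_j$ measures the error of the $j$-th prediction. A generic cost *fits* the stack if
$$\lambda_j\ge-\tfrac12|y_j|\quad\text{and}\quad|v_j^{\mathrm T}\rho_j|\le\tau|y_j|\qquad\text{for }0\le j<t, \tag{3}$$
$$|\rho_{j-1}-\rho_j|\le\tau|y_{j-1}|\qquad\text{for }1\le j<t. \tag{4}$$
It then fits every initial segment of the stack as well.

These conditions allow wrong predictions, but force a large residual to persist to the top of the stack. This has two consequences.

**Proposition 3.3.** *Let $c$ fit a stack of height $t$.*

(a) *Every $x\in Y_t$ satisfies $g_c(x)\le8R^3|y_t|$. In particular, if frame $t$ is terminal, then every point of $Y_t$ is optimal.*

(b) *If frame $t$ is not terminal, then $V_tc'\ne0$ for every $c'$ in the class of $c$. The direction of $V_tc'$ is within distance $\xi$ of that of $V_tc$.*

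*Proof.* Let frame $s$ be settled. No move increases $|Af|$, and a cut sets $\ell$ so that $|\ell^{\mathrm T}f|\le|Af|$. Therefore
$$|V_jf|\le2|V_sf|\quad\text{for all }j\ge s\text{ and all }f. \tag{5}$$

Suppose $s<t$. By (1) and (3),
$$|\rho_{t-1}|^2=\rho_{t-1}^{\mathrm T}y_t+\rho_{t-1}^{\mathrm T}(y_{t-1}-y_t)\le|\rho_{t-1}|\,|y_t|+\tau|y_{t-1}|^2.$$
Hence $|\rho_{t-1}|\le|y_t|+\sqrt\tau\,|y_{t-1}|$. Summing (4) and using (5) and $T\le R$, we obtain
$$|\rho_s|\le|y_t|+(2\sqrt\tau+2T\tau)|y_s|\le|y_t|+R^{-5}|y_s|. \tag{6}$$

(a) Let $x^\star$ be the optimum for $c$. If $x^\star\in Y_t$, then (2) gives $g_c\le\|c\|_{Y_t}\le2|y_t|$ on $Y_t$. Otherwise, let $s<t$ be the index of the cut that discarded $x^\star$. We claim that $|y_s|\le3R^3|\rho_s|$.

If $\lambda_s<0$, then (3) gives $|\rho_s|\ge|y_s|/2$, which suffices. If $\lambda_s\ge0$, let $\bar x$ maximize $\hat z_s$ over $Y_s$. Since $V_s(c-\lambda_s\hat z_s)=\rho_s$, inequality (2) yields
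$$0\le c^{\mathrm T}(x^\star-\bar x)\le-\lambda_sR^{-3}+2|\rho_s|.$$
The claim then follows from $|y_s|\le\lambda_s+|\rho_s|$.

Together with (6), the claim gives $|y_s|\le4R^3|y_t|$. Since $x^\star\in Y_s$ and $Y_t\subseteq Y_s$, we conclude that $g_c\le\|c\|_{Y_s}\le8R^3|y_t|$ on $Y_t$.

(b) Let $s\le t$ be the last settled frame. It is round and not terminal, so $Y_s$ has at least two points. Genericity and (2) then give $y_s\ne0$.

If $s<t$, the first coordinate of $y_t$ equals $\lambda_s$. By (6),
$$|y_s|\le|\lambda_s|+|\rho_s|\le2|y_t|+R^{-5}|y_s|.$$
Thus $|y_s|\le3|y_t|$, which also holds if $s=t$.

By (a) at height $s$, all gaps on $Y_s$ are at most $u=8R^3|y_s|$. Proposition 3.1 provides $\kappa>0$ with $\|c-\kappa c'\|_{Y_s}\le2\varepsilon u$. Roundness of frame $s$ and (5) now give
$$|V_t(c-\kappa c')|\le2R^2\cdot2\varepsilon u\le96R^{-45}|y_t|.$$
So $V_tc'\neq 0$, and the two directions differ by at most $192R^{-45}\le\xi$. ∎

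### 3.4. Search-and-backtracking algorithm

We first build a tree whose nodes may have many children. Each node has a nonempty *region*, made of the generic costs that reach it. Costs lying on a tested hyperplane are set aside, and children with empty regions are omitted. A class is *live* at a node if it meets the region.

The algorithm works in rounds. At the start of each round it holds a stack, of height $t$ say, that all costs of the region fit. For each $j<t$ it also holds a set $C_j$ of classes, called a *cluster*. For every member $c'$ of a class in $C_j$, the direction of $V_jc'$ is within $2\delta$ of $z_j$. A class $K$ has weight
$$w(K)=\prod_{j<t}\begin{cases}R^{-1}&\text{if }K\in C_j,\\ R&\text{otherwise.}\end{cases}$$
Let $\Psi$ be the total weight of the live classes at the start of the round.

Suppose frame $t$ is not terminal. For each live class $K$, fix a member $c$ in the region, and let $d_j(K)$ be the direction of $V_jc$ for $j\le t$. By Proposition 3.3(b), all members of $K$ have directions within $\xi$ of $d_j(K)$. Two live classes are *far* if their directions $d_t$ differ by more than $\delta$.

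We will use a standard fact. If $\omega$ is uniform on the unit sphere of $\mathbb R^{n+1}$ and $|d|=1$, then
$$\omega^{\mathrm T}d\ \text{ has density at most }\sqrt n/2. \tag{7}$$

**Measurements.** Divide the plane into $2m$ equal sectors by $m=\lceil R^{19}\rceil$ lines through the origin. A *measurement* with a $2\times(n+1)$ matrix $G$ branches on the sector that contains $GV_tc$.

**Proposition 3.4.** *There is a measurement with the following two properties.*

(i) *The numbers of live classes at the children sum to at most $1+R^{-3}$ times the current number.*

(ii) *The sum of $w(K)w(K')$ over ordered far pairs that are live at a common child is at most $R^{-4}\Psi^2$.*

*Proof.* Let $G$ have independent standard Gaussian entries. Each line pulls back to a hyperplane $a^{\mathrm T}y=0$ with $a$ standard Gaussian. Call $K$ *exposed* if $|a^{\mathrm T}d_t(K)|\le\xi|a|$ for one of these $m$ vectors. By (7), this has probability at most $m\xi\sqrt n\le R^{-24}$. An unexposed class falls entirely in the sector of $Gd_t(K)$. So the expected number of sectors met by a class is at most $1+2mR^{-24}\le1+R^{-4}$.

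Now let $d,d'$ be unit vectors at angle $\phi$, with $|d-d'|>\delta$. We may write $Gd=\zeta$ and $Gd'=\zeta\cos\phi+\zeta'\sin\phi$, with $\zeta,\zeta'$ independent standard Gaussian vectors in the plane. Suppose that $Gd$ and $Gd'$ share a sector.

- If $\phi\ge\pi/2$, then $\zeta'\sin\phi$ is a nonzero point of the sector of $\zeta$. This has probability at most $1/(2m)$.
- If $\phi<\pi/2$, then $\sin\phi\ge\delta/\sqrt2$. The components of $\zeta'$ orthogonal and parallel to $\zeta$ must satisfy $|\zeta'_\perp|\sin\phi\le\tan(\pi/m)(|\zeta|+|\zeta'_\parallel|)$. Since $\zeta'_\perp$ is standard normal and independent of the right side, this has probability at most $10/(m\delta)$.

A far pair is therefore live at a common child with probability at most $2R^{-24}+10R^{-6}\le11R^{-6}$. By Markov's inequality, (i) or (ii) fails with probability at most $R^{-1}+11R^{-2}<1$. ∎

**Checks.** Suppose that a new prediction $z_t$ and a cluster $C_t$ for it have been selected.

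**Proposition 3.5.** *There is a sequence of at most eight linear tests with the following properties.*

(i) *A cost that passes them all satisfies (3) for $j=t$, and also (4) for $j=t$ if $t\ge1$.*

(ii) *A cost passes them all if its class lies in $C_t$ and, when $t\ge1$, also in $C_{t-1}$.*

(iii) *Each test, where it is performed, satisfies Proposition 3.4(i).*

*Proof.* If $t\ge1$, then by (1) the vector $\rho_{t-1}-\rho_t$ always lies in the span of $v_{t-1}$, $z_{t-1}$ and $z_t$. Choose orthonormal vectors $u_1,u_2,u_3$ whose span contains these three. Consider the two quantities $\pm v_t^{\mathrm T}\rho_t$, for which we set $j=t$. If $t\ge1$, consider also the six quantities $\pm u_i^{\mathrm T}(\rho_{t-1}-\rho_t)$, for which we set $j=t-1$.

Each quantity has the form $p^{\mathrm T}y_j$ with $|p|\le3$. The associated test is
$$p^{\mathrm T}y_j+\delta\,\omega^{\mathrm T}y_j\le\tfrac14\tau\lambda_j,$$
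where the unit vector $\omega$ is chosen separately for each test.

Passing implies $p^{\mathrm T}y_j\le\tau|y_j|/2$. Moreover, one of $\pm v_t^{\mathrm T}\rho_t$ is nonnegative, so passing both of these tests implies $\lambda_t\ge-4|y_t|/R$. This proves (i).

Under the hypothesis of (ii), we have $|\rho_j|\le2\delta|y_j|$ and $\lambda_j\ge|y_j|/2$ for the indices involved. Since $|y_t|\le2|y_{t-1}|$, the left side of each test is at most $7\delta|y_j|\le\tau|y_j|/8$. This proves (ii).

Finally, each test reads $q^{\mathrm T}y_j\le0$ with $|q|\le4$. A class $K$ can meet both outcomes only if $|q^{\mathrm T}d_j(K)|\le4\xi$. For a uniformly random $\omega$, (7) bounds the probability of this event by $4\sqrt n\,\xi/\delta\le R^{-30}$. Markov's inequality gives a choice satisfying (iii). ∎

In both propositions the tested forms in $c$ are almost surely nonzero, and we choose them so.

**Algorithm 1.** Start with the stack of height 0. While the top frame $t$ is not terminal, perform the following round.

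1. Make the measurement of Proposition 3.4. If the live weight is now at most $\Psi/R$, end the round.
2. Otherwise, choose a live class $K_0$ such that the live classes far from it weigh at most $R^{-3}\Psi$. Set $z_t=d_t(K_0)$, and let $C_t$ consist of the live classes not far from $K_0$.
3. Run the checks of Proposition 3.5 until one fails. If all pass, *push*: append $z_t$, $C_t$ and the successor frame. If one fails, discard $z_t$ and $C_t$. If in addition $t\ge1$, *pop*: remove frame $t$, together with $z_{t-1}$ and $C_{t-1}$.

When the top frame is terminal, return a point of $Y_t$.

The class $K_0$ exists by averaging in Proposition 3.4(ii), because the live weight exceeds $\Psi/R$. The set $C_t$ is a cluster because $\delta+\xi\le2\delta$. Proposition 3.5(i) ensures that the region always fits the stack. The output is thus optimal by Proposition 3.3(a).

**Proposition 3.6.** *Algorithm 1 makes at most $H=O(n+nL/\log R)$ rounds, and its tree has $O(N)$ leaves.*

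*Proof.* We show that every round ends with live weight at most $2\Psi/R$. This is clear if it ends in step 1. There are three other cases.

- A push divides the weights in $C_t$ by $R$. The other live classes weigh at most $R^{-3}\Psi$, and their weights are multiplied by $R$.
- After a failure with $t=0$, no class of $C_0$ remains live, by Proposition 3.5(ii). The live weight is at most $R^{-3}\Psi$.
- After a failure with $t\ge1$, no class of $C_{t-1}\cap C_t$ remains live. The live classes of $C_{t-1}$ therefore weigh at most $R^{-3}\Psi$. The pop multiplies their weights by $R$ and divides all other weights by $R$.

Initially $\Psi=N$. At all times some class is live, and it weighs at least $R^{-T}$ by Proposition 3.2. Hence
$$H\le\frac{\log N+T\log R}{\log(R/2)}=O(n+nL/\log R),$$
where we used Property 2.1 and Proposition 3.1.

Every path has at most $9H$ branchings, each satisfying Proposition 3.4(i), and every leaf has a live class. By induction from the leaves, their number is at most $N(1+R^{-3})^{9H}$. This is $O(N)$, since $H=O(R)$. ∎

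### 3.5. Conversion to binary tests

We use the alphabetic codes of Gilbert and Moore [9]. Given positive numbers $w_1,\dots,w_k$ with sum $w$, there is a binary tree with $k$ leaves, in this left-to-right order, whose $i$-th leaf has depth at most $\log(w/w_i)+2$.

*Proof of Theorem 2.3.* Consider a measurement node with $S$ leaves below it. One linear test decides which of two half-planes, each a union of $m$ sectors, contains $GV_tc$. Within a half-plane the sectors are ordered, and a linear test separates any initial segment of them from the rest. We search the nonempty sectors with a Gilbert–Moore tree, weighting each by the number of leaves below it. A child with $S'$ leaves is then reached after at most $\log(S/S')+3$ tests.

Apply this at every measurement, omitting tests that have an empty side. The number of leaves is unchanged, which proves item 1. The terms $\log(S/S')$ telescope along a path, and each round has at most eight checks. Therefore
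$$D\le\log O(N)+11H\le\log\Phi+O(n\log R+nL/\log R),$$
which proves item 2.

A round needs at most ten inner products of $c$ with stored vectors: two for $GV_tc$, and eight for the checks. Each sector test then costs $O(1)$ operations. The total is $O(nH+D)$, which proves item 3.

It remains to treat the costs that were set aside, all of which lie on finitely many hyperplanes. The inequalities leading to any leaf are satisfied strictly by some cost. They thus define a closed cone that is the closure of its interior. The label of the leaf is optimal on a dense subset of this cone, and hence on all of it. The tree is therefore exact on $\mathbb R^n$, whichever way ties are branched. ∎

## 4. Limits of Divider-Based Policies

The synthesis method of [1] uses only dividers as tests, and its authors ask whether this restriction still allows polynomial depth. It does not, even for binary feasible sets, where Corollary 2.4 gives depth $O(n\log n)$.

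**Theorem 4.1.** *For infinitely many $n$, there is a set $\mathcal X\subseteq\{0,1\}^n$ such that every exact binary or ternary LDT testing only dividers has depth $2^{\Omega(\sqrt n)}$.*

*Proof.* We build exponentially many special solutions, no two of them adjacent, such that each divider gives information on at most one.

*Construction.* Let $k$ be a multiple of 8. A greedy choice and Hoeffding's inequality give a set $\Sigma\subseteq\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$ and $|\Sigma|\ge e^{k/8}$.

Take $3k+2$ blocks of $264k+2$ coordinates each, so that $n=\Theta(k^2)$. The *count* of a point in a block is its coordinate sum there minus $132k+1$. Put $\Lambda=32k$. For $\theta\in[-\frac{15}{16},\frac{15}{16}]^k$, let the cost $c(\theta)$ be constant on each block, with the following prices:

- The $k+1$ *light* blocks have prices $\theta_1,\dots,\theta_k$ and $-7k/8$.
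- The $2k+1$ *heavy* blocks have prices $-\Lambda(1-\theta_i)$ and $-\Lambda(1+\theta_i)$ for $i\le k$, and $-\Lambda$.

Every heavy price is at most $-2k$. The *value* of a point is the sum over blocks of count times price. It equals the objective up to a term independent of the point. The set $\mathcal X$ consists of three families:

- *Null* points are all binary points whose value is zero for every $\theta$.
- *Ballast* points are all binary points with light counts 0 and heavy counts in $\{0,1\}$.
- There is one *special* point $x_\sigma$ for each $\sigma\in\Sigma$. Each of its blocks holds 132 copies of the 0/1 encoding of $(\sigma,-\sigma)$. The two remaining coordinates of each block are set so that the light counts are $(\sigma,1)$ and the heavy counts are 0.

The value of $x_\sigma$ is $\theta^{\mathrm T}\sigma-7k/8$, which always exceeds $-2k$.

*Special points are not adjacent.* Let $\sigma\ne\sigma'$. Let $\bar x$ be the midpoint of $x_\sigma$ and $x_{\sigma'}$, and let $\bar y$ be its vector of counts. The vector $\bar\sigma=(\sigma+\sigma')/2$ has $a\le3k/4$ nonzero entries, and the value of $\bar x$ is
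$$-\sum_{i:\,\bar\sigma_i\ne0}(1-\bar\sigma_i\theta_i)-(7k/8-a).$$
So there is a nonnegative integer count vector $\mu$, supported on the heavy blocks and with sum $7k/8$, whose value is $\Lambda$ times that of $\bar y$. The count vector $y^\circ=\Lambda\bar y-\mu$ then has value zero for all $\theta$. Writing $\mathbf e_b$ for the unit count in block $b$, we obtain the convex combination
$$\bar y=\frac1\Lambda\,y^\circ+\sum_b\frac{\mu_b}\Lambda\,\mathbf e_b+\Big(1-\frac{1+7k/8}{\Lambda}\Big)\cdot 0.$$

Each count vector on the right is that of null or ballast points, and differs from $\bar y$ by at most $32k$ in every block. The points $x_\sigma$ and $x_{\sigma'}$ differ in at least $66k$ coordinates of every block. Hence each of these count vectors is attained by binary points that agree with $x_\sigma$ and $x_{\sigma'}$ wherever those two agree.

Draw a count vector with the weights above, and then such a point uniformly. Within each block, the mean is constant on the coordinates where $x_\sigma$ and $x_{\sigma'}$ differ, and it has the count of $\bar x$. The mean therefore equals $\bar x$. Thus $\bar x$ is a convex combination of other points of $\mathcal X$, and $[x_\sigma,x_{\sigma'}]$ is not an edge.

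*Each divider detects at most one special point.* Let $\theta_\sigma=\frac{15}{16}\sigma$. The value of $x_\sigma$ is positive at $\theta_\sigma$. It is negative at $0$, and at $\theta_{\sigma'}$ for all $\sigma'\ne\sigma$. We compare the sign of a divider at $c(0)$ and at $c(\theta_\sigma)$, according to the endpoints of its edge.

- If both endpoints are null, the divider vanishes at both costs.
- If both are ballast points, the edge is also an edge of the hull of the ballast points. That hull is a product over blocks, so the endpoints differ in one block only. The divider is then zero, or a heavy price up to sign, and its sign does not change.
- If one is a non-null ballast point and the other is null or special, the first has value at most $-2k$ and is always the worse. The sign does not change.
- If one is null and the other is $x_{\sigma'}$, the sign changes only when $\sigma'=\sigma$.

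Suppose that a tree has depth less than $|\Sigma|$. Then some $c(\theta_\sigma)$ gives the same sign as $c(0)$ at every test on the path of $c(0)$, and so reaches the same leaf. But $x_\sigma$ is the unique optimum for $c(\theta_\sigma)$, and it is not optimal for $c(0)$. The tree is therefore not exact. ∎

## 5. Related Works

**Policies based on point location.** The polynomial bound of [1] descends from Meyer auf der Heide [2] and Kolinek [3]. For $E$ divider hyperplanes, Kane, Lovett and Moran [4] give deterministic depth $O(n\log(nM)\log E)$. Hopkins et al. [5] give zero-error expected depth $O(n\log^2n\log E)+n^{1+o(1)}$. The latter bound does not involve the coordinates, so it can be smaller than ours when they are very large and $E$ is small. Our alternation of random low-dimensional measurements and linear rescalings is close in spirit to [5].

**Policies based on comparisons.** Cohen-Addad et al. [6] optimize over any binary set with $O(n\log^2n\,\log|\mathcal X|)$ comparisons between feasible solutions. Their tests are more restricted than ours. Theorem 4.1 shows that, in their model, comparisons between nonadjacent solutions are indispensable.

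**Searching at the counting bound.** Fredman [10] showed that sorting within a known family of orders meets the counting bound up to an additive linear term. For planar subdivisions of size $N$, Seidel and Adamy [11] obtained $\log N+O(\sqrt{\log N})$ comparisons. Charging a constant overhead to each of a few weighted multiway searches, as in Section 3.5, is a known device from that setting.

**Other ingredients.** Proposition 3.1 is a discrete counterpart of the theorem of Vernicos and Walsh [12] that the flag count governs the volume growth of the Hilbert geometry of a polytope. Shrinks are space dilations in the sense of Shor [13]. Undoing wrong steps one at a time follows the noisy search of Feige, Raghavan, Peleg and Upfal [14], and the class weights are an instance of the multiplicative weights method.

## 6. Conclusion and Perspectives

The flag count of the convex hull determines the optimal depth of an exact policy up to an additive $O(n\log n+n\sqrt{\log W})$. It also determines the size of polynomial-depth policies up to a factor $(nL)^{O(n)}$. These guarantees require tests other than dividers.

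Two limitations remain. First, we do not know whether the term $n\sqrt{\log W}$ is necessary. When $\log\Phi$ is no larger than the additive term, our depth bounds need not match. Second, the result is existential, as in [1]: the trees have real coefficients, and we give no efficient way to synthesize them. In view of Theorem 4.1, any synthesis method with a general polynomial depth guarantee must draw on a larger family of tests than the dividers.
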